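# Near-Miss Certificates: Optimal Reliability Inference for Randomized Release Mechanisms with Shared Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor who scores many draws from a release mechanism on one target sample must allow for invalid releases that pass by chance. The direct certificate of ProxyGuard (Mahato and Dhungana, 2026) subtracts a fixed Markov allowance for them. We replace that allowance by a charge on the releases that narrowly fail. The resulting certificate has the same finite-sample coverage under the same assumptions, and on every data set it validates whatever the direct certificate validates. With $n$ target records and $R$ releases, it falls short of the true reliability by $O(n^{-\beta/2}+R^{-1/2})$, adapting to the unknown margin exponent $\beta$. This rate is optimal. Every certificate that is monotone in the empirical risks, including the direct certificate under any tuning, loses at least order $(\log n/n)^{\beta/2}$. A second certificate uses paired differences between releases. It keeps finite-sample coverage for all bounded losses, and at regular instances it attains the asymptotic power envelope, up to an arbitrarily small share of the error budget.

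## 1 Introduction

A group that publishes synthetic data may want to know how often its generator produces an adequate release. Labeled target records are usually scarce, so all trial releases are evaluated on the same ones. Their errors are then dependent, and one fortunate target sample can flatter many invalid releases at once.

Mahato and Dhungana [1] formulated this problem and gave a finite-sample solution. Their main theorem bounds the rate at which releases pass a stricter empirical test. It then subtracts $\kappa/\alpha_{\mathrm Z}$, where $\kappa$ bounds the pass probability of an invalid release and $\alpha_{\mathrm Z}$ is the target-side error budget. They also show that no smaller allowance follows from the mean bound $\kappa$ alone.

The allowance treats every release as invalid and exactly on its limit. The audit data can refute that picture. A release that fails by a wide margin had almost no chance of passing, so false passes should be accompanied by near misses. We show that this reasoning is valid under any dependence that a shared target can create.

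**Contributions.** **First,** we construct a *localized certificate* that dominates the direct certificate at the same slacks and error budgets (Theorem 2). With one default tuning it attains the rate $n^{-\beta/2}+R^{-1/2}$ for every margin exponent (Theorem 3). **Second,** we prove that this rate is optimal and that all monotone certificates lose a logarithmic factor (Theorem 4). **Third,** we identify the best possible first-order constant and construct an *anchored certificate* that comes arbitrarily close to it (Theorems 5 and 6). Neither certificate needs an entropy condition on the losses or a model for their dependence.

Table 1 summarizes the comparison.

| Certificate | Finite-sample coverage | Shortfall $\eta-L$ | Limiting power at $\eta_0=\eta-t\sigma_n$ |
|---|---|---|---|
| Direct [1], or any monotone certificate | yes | at least order $\sqrt{\log n/n}$ | at most $\alpha$ |
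| Localized | yes | $O_P(n^{-1/2})$ | tends to one as $t\to\infty$ |
| Anchored | yes | $O_P(n^{-1/2})$ | $\Phi(t-z_{\alpha-5\epsilon})$ |
| Any level-$\alpha$ certificate | yes | at least order $n^{-1/2}$ | at most $\Phi(t-z_\alpha)$ |

*Table 1: One requirement, $R\asymp n$, and a regular instance with positive risk density at the limit. Here $\eta$ is the reliability, $\eta_0$ is its target, $\sigma_n$ is defined in (4), and $\epsilon>0$ may be as small as desired.*

## 2 Related work

The closest work is [1], whose model and hard score we adopt. We know of no later improvement of its shared-target theorem. Partial conjunction, closed testing, and e-value methods give lower bounds on a number of false nulls, with versions valid under arbitrary dependence [2, 3, 4]. These methods are monotone in the evidence against each null. Theorem 4 limits them whenever that evidence is monotone in the empirical risk.

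When each unit has its own independent observations, a recent preprint [5] gives intervals for a threshold probability that are valid for every mixing law and adapt to a margin condition. A shared target removes that independence. Chernozhukov, Fernández-Val, and Luo [6] differentiate threshold functionals by integrating over the boundary, and obtain asymptotic inference from a functional central limit theorem. Our influence function has their form. The goal of combining finite-sample coverage with asymptotic efficiency comes from Romano and Wolf [7], who achieved it for a bounded mean. Reliability, unlike a mean, can be discontinuous in the target distribution.

Several of our tools are classical. Lemma 1 is subadditivity of expected shortfall in its variational form [8, 9], and related risk-aggregation bounds are used to merge $p$-values [10]. Our charges resemble Horvitz–Thompson weights [11]. Discounting hypotheses that lie far from the boundary is familiar from [12, 13]. Those methods start from a simultaneous confidence region, whereas our localization needs only marginal bounds. The anchored certificate optimizes over a nuisance confidence set, as in [14].

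## 3 What it means for a certificate to be tight

### 3.1 Releases, target, and reliability

An *instance* consists of a mechanism $G$, a target distribution $T$, and jointly measurable losses $X_j(q,z)$ for $j=1,\dots,J$. The losses have known bounds, which we rescale to $[0,1]$. This covers both the absolute and the relative requirements of [1]. The registered limits are $\tau_j\in(0,1)$.

The auditor draws i.i.d. releases $Q_1,\dots,Q_R\sim G$ and, independently, i.i.d. records $Z_1,\dots,Z_n\sim T$. Every loss of every release is observed on every record. Write $Tf$ and $T_nf$ for population and sample means, and $\mathbb G_n=\sqrt n(T_n-T)$. Define
$$
x_j^q=X_j(q,\cdot)-\tau_j,\qquad m(q)=\max_jTx_j^q,\qquad \hat m(q)=\max_jT_nx_j^q .
$$
The validity indicator is $A(q)=\mathbf 1\{m(q)<0\}$, and the reliability is $\eta=G(m<0)$. The unobserved number of valid draws is $K=\sum_rA(Q_r)\sim\mathrm{Bin}(R,\eta)$.

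A *level-$\alpha$ certificate* is a function $L\in[0,1]$ of the observed losses such that $\Pr(L>\eta)\le\alpha$ for every instance. It validates the mechanism if $L>\eta_0$. We treat one mechanism. Several mechanisms may share the target if their budgets are added, as in [1].

### 3.2 The direct certificate

Fix slacks $s_j\in(0,\tau_j)$ and cutoffs $c_j=\tau_j-s_j$. With $\bar X_{rj}=T_nX_j(Q_r,\cdot)$, put
$$
S_r=\prod_j\mathbf 1\{\bar X_{rj}\le c_j\},\qquad V=\sum_rS_r .
$$
Let $d_{\mathrm B}$ denote Bernoulli KL divergence. Set $\kappa_j(y)=\exp\{-n\,d_{\mathrm B}(c_j\Vert y)\}$ for $y\ge c_j$, and $\kappa_j(y)=1$ otherwise. Let $\kappa=\max_j\kappa_j(\tau_j)$.

Write $\mathrm{CP}(v)$ for the Clopper–Pearson lower bound at level $\alpha_{\mathrm Q}$ from $v$ successes in $R$ trials. The main theorem of [1] states that
$$
L^{\mathrm{dir}}=\bigl[\mathrm{CP}(V)-\kappa/\alpha_{\mathrm Z}\bigr]_+ \tag{1}
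$$
has level $\alpha_{\mathrm Q}+\alpha_{\mathrm Z}$.

### 3.3 Conditions at the boundary

The following conditions are used only to measure tightness. No coverage statement depends on them.

The *margin condition* with exponent $\beta>0$, as in [15], is
$$
G(|m|\le t)\le C_0t^\beta\quad\text{for all }t>0. \tag{2}
$$
For lower bounds we also require
$$
\eta<1,\qquad G(-t\le m<0)\ge c_0t^\beta\quad\text{for all small }t>0. \tag{3}
$$

For exact constants, represent a release by $(x_1^q,\dots,x_J^q)$. Let $\mathcal H\subset L^2(T)^J$ be the set of tuples whose $j$th entry takes values in $[-\tau_j,1-\tau_j]$. An instance is *regular* if $L^2(T)$ is separable, $0<\eta<1$, and there is a finite measure $\nu$ on $\mathcal H$ with two properties:

1. Both $t^{-1}G(\,\cdot\cap\{0\le m<t\})$ and $t^{-1}G(\,\cdot\cap\{-t\le m<0\})$ converge weakly to $\nu$ as $t\downarrow0$.
2. For $\nu$-almost every $q$, a unique requirement $j(q)$ attains $m(q)$.

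For $J=1$, these two properties hold if $m(Q)$ has a density continuous at zero and the law of $x^Q$ given $m(Q)=t$ is weakly continuous at $t=0$.

With $\|\cdot\|$ the $L^2(T)$ norm, define
$$
\psi=\int x^q_{j(q)}\,d\nu(q),\qquad \sigma_n^2=\frac{\eta(1-\eta)}R+\frac{\|\psi\|^2}n. \tag{4}
$$
The function $\psi$ is bounded. It has mean zero because $\nu$ is carried by $\{m=0\}$. We write $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 4 From near misses to reliability

### 4.1 Signed scores

Both certificates allow a release to receive a negative score. The next lemma says when the negative scores pay for the false passes.

**Lemma 1 (Signed counting).** *Let $\varphi_1,\dots,\varphi_R\le1$ be arbitrarily dependent random variables, and let $I$ be a fixed set of indices. Suppose each $r\in I$ has a constant $w_r\ge0$ with*
$$
\mathbb E(\varphi_r+w_r)_+\le\alpha w_r .
$$
*Then $\Pr\{\sum_r\varphi_r>R-|I|\}\le\alpha$.*

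*Proof.* Put $w=\sum_Iw_r$. The event implies $\sum_I\varphi_r>0$, and hence $\sum_I(\varphi_r+w_r)_+>w$. The last sum has mean at most $\alpha w$. If $w>0$, apply Markov's inequality. If $w=0$, the sum vanishes almost surely. ∎

We apply the lemma conditionally on the releases, with $I$ the invalid ones. The constants $w_r$ may depend on the true risks, because the auditor never computes them.

### 4.2 Localized shared-target inference

Register $\lambda\in(0,1)$ and put
$$
\alpha_1=(1-\lambda)\alpha_{\mathrm Z},\qquad \rho=\sqrt{\frac{\log\{J/(\lambda\alpha_{\mathrm Z})\}}{2n}} .
$$
Give each release its own false-pass ceiling, and charge the releases that fail:
$$
\hat\kappa_r=\min\Bigl\{\kappa,\ \min_j\kappa_j(\bar X_{rj}-\rho)\Bigr\},\qquad
D=\sum_r(1-S_r)\frac{\hat\kappa_r}{\alpha_1-\hat\kappa_r}.
$$
The localized certificate is
$$
\boxed{\,L^{\mathrm{loc}}=\mathrm{CP}\bigl((V-\lfloor D\rfloor)_+\bigr).\,} \tag{5}
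$$
If $\kappa\ge\alpha_1$, set $L^{\mathrm{loc}}=0$.

**Interpretation.** A release that passes is not charged. A near miss is charged at most $\kappa/(\alpha_1-\kappa)$. The charge on a clear failure decays like a Gaussian tail in its distance from the limit. The radius $\rho$ does not depend on $R$.

**Theorem 2 (Localized reliability inference with a shared target).**

*(a) For all $n$ and $R$, the certificate $L^{\mathrm{loc}}$ has level $\alpha_{\mathrm Q}+\alpha_{\mathrm Z}$.*

*(b) Suppose $\alpha_{\mathrm Q}\le1/4$, and use the same slacks and budgets in (1) and (5). If $\kappa<\alpha_1$, then on every data set*
$$
L^{\mathrm{loc}}\ge \mathrm{CP}(V)-\{1-\mathrm{CP}(V)\}\frac{\kappa}{\alpha_1-\kappa}. \tag{6}
$$
*Moreover, $L^{\mathrm{loc}}>L^{\mathrm{dir}}$ whenever $L^{\mathrm{dir}}>\lambda$.*

Any choice $\lambda\le\eta_0$ therefore preserves every validation made by (1) and strictly raises the reported bound.

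**Theorem 3 (Adaptation to the boundary mass).** *Take $\lambda=1/2$ and $s_j=\sqrt{\log(4/\alpha_{\mathrm Z})/(2n)}$, with $n$ large enough that $s_j<\tau_j$. Let $h=\sqrt{\log(4J/\alpha_{\mathrm Z})/(2n)}$. For every instance,*
$$
\mathbb E(\eta-L^{\mathrm{loc}})_+\le 2\int e^{-n(|m|-2h)_+^2/2}\,dG+\frac{1+\sqrt{2\log(1/\alpha_{\mathrm Q})}}{2\sqrt R}.
$$
*Under (2), the first term is at most $C_\beta C_0h^\beta$, where $C_\beta$ depends only on $\beta$.*

The proofs are in Appendix A.

### 4.3 Why monotone certificates lose a logarithm

Take $J=1$. Call a certificate *monotone* if it is a function of the $R$ empirical risks that is nonincreasing in each of them. The direct and smooth certificates of [1] are monotone for all slacks and ramp widths. For binary losses, so are its named-release and hybrid certificates.

The localized certificate is not monotone. Turning a near miss into a clear failure can raise the bound. The next theorem shows that a certificate built from empirical risks needs this feature to be rate-optimal.

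**Theorem 4 (Lower bounds).** *Let $J=1$, and fix an instance satisfying (2) and (3). There is a constant $c>0$ for which the following statements hold.*

*(a) Suppose $T$ is uniform on $[0,1]$ and $X(q,z)=\mathbf 1\{z\le\mu(q)\}$. Every distribution of risks can be realized this way. For all large $n$ and $R$, every level-$\alpha$ certificate satisfies*
$$
\Pr\{\eta-L\ge c\,(n^{-\beta/2}+R^{-1/2})\}\ge 3/4-\alpha .
$$

*(b) Whatever the losses, and for any release counts $R=R_n$, every sequence of monotone level-$\alpha$ certificates satisfies*
$$
\liminf_{n\to\infty}\Pr\{\eta-L\ge c\,(\log n/n)^{\beta/2}\}\ge1-\alpha .
$$

Part (b) holds at each instance, so it applies even to a certificate tuned with knowledge of that instance. The proof is in Appendix B.

### 4.4 Anchored shared-target inference

The localized certificate guards against the worst dependence among releases. To reach the best constant, we learn that dependence from the loss array. We compare each release with a few reference losses, called *anchors*. The paired differences have small variance, and the sampling errors of the anchors form a finite-dimensional nuisance parameter.

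Fix $\alpha\le1/2$ and $0<\epsilon<\alpha/5$.

**Pilot.** Draw $N=\lfloor\sqrt{n\wedge R}\rfloor$ further releases and $N$ further records. Evaluate all releases on all records. Let $\|\cdot\|_N$ be the root mean square over the pilot records. Let $\tilde m(q)$ be the largest pilot mean of the $x_j^q$, and $\tilde j(q)$ the first index attaining it. With $h_N=N^{-1/4}$, set
$$
\tilde\nu=\frac1{2Nh_N}\sum_{q\text{ in pilot}}\mathbf 1\{|\tilde m(q)|\le h_N\}\,\delta_q,\qquad
\tilde\psi=\int x^q_{\tilde j(q)}\,d\tilde\nu,\qquad \Lambda=\int d\tilde\nu,
$$
$$
\zeta=\Bigl\{\frac2N\log\frac{2NJ^2(R+N)^2}{\epsilon}\Bigr\}^{1/4}.
$$

**Anchors.** List the functions $x_j^q$ of the pilot releases, in the order drawn, as $a_1,\dots,a_{JN}$. For $k\le JN$, let $\tilde p^k(x)$ be the probability vector proportional to $(e^{-k\|x-a_l\|_N})_{l\le k}$. Define
$$
\tilde\Pi_kx=\sum_{l\le k}\tilde p^k_l(x)a_l,\qquad
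\tilde v_k=\int\tilde p^k(x^q_{\tilde j(q)})\,d\tilde\nu,
$$
$$
\tilde b_k(q)=\max_j\|x_j^q-\tilde\Pi_kx_j^q\|_N+2\zeta+\frac4{\sqrt n}+\frac1k .
$$
For a hypothesized vector $u\in\mathbb R^k$ of anchor errors, the corrected and standardized excess of a release is
$$
Y_k(q,u)=\frac{\max_j\{\sqrt n\,T_nx_j^q-\langle\tilde p^k(x_j^q),u\rangle\}}{\tilde b_k(q)} .
$$

**Signed estimate.** For $1\le i\le N$, let $k_i$ be the least $k\le JN$ with $\int\tilde b_k\,d\tilde\nu\le4^{-i}$. Discard $i$ if there is none. Put
$$
M=2Je^4,\qquad \epsilon_i=2^{-i}\epsilon,\qquad \Gamma_i=\tfrac32\log(2M/\epsilon_i),\qquad d_i=4^{-i}\epsilon_i^{-1/2}.
$$
With $\phi(t)=\min\{1,e^{-2t}-e^{-t}\}$, define
$$
\hat\eta=\max_i\ \min_{|u|^2\le k_i/\epsilon_i}\left\{\frac1R\sum_r\phi\bigl(Y_{k_i}(Q_r,u)+\Gamma_i\bigr)-\frac{\langle\tilde v_{k_i},u\rangle+d_i}{\sqrt n}\right\}. \tag{7}
$$
An empty maximum is $-\infty$. Since $\phi(t+\Gamma_i)\le\mathbf 1\{t<0\}$, the choice $u=0$ gives
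$$
\hat\eta\le \frac1R\sum_r\mathbf 1\{\hat m(Q_r)<0\}\le1. \tag{8}
$$

**Certificate.** Let $B=\max\{1/R,\Lambda/n\}$ and $\tilde\sigma(\ell)^2=\ell(1-\ell)/R+(\|\tilde\psi\|_N+\Lambda\zeta)^2/n$. Set
$$
L^{\mathrm{anc}}=\min\bigl\{\ell\in[0,1]:\ \ell+z_{\alpha-5\epsilon}\,\tilde\sigma(\ell)+B\epsilon^{-3/2}\ge\hat\eta\bigr\}. \tag{9}
$$

**Theorem 5 (Finite-sample coverage with efficient variance).**

*(a) For all $n$ and $R$, the certificate $L^{\mathrm{anc}}$ has level $\alpha$.*

*(b) At every regular instance, as $n\to\infty$ with $n/R\to\gamma\in(0,\infty)$,*
$$
L^{\mathrm{anc}}=\frac KR-(T_n-T)\psi-z_{\alpha-5\epsilon}\,\sigma_n+o_P(\sigma_n).
$$
*In particular, $\Pr\{L^{\mathrm{anc}}>\eta-t\sigma_n\}\to\Phi(t-z_{\alpha-5\epsilon})$ for every $t$.*

**Theorem 6 (Power envelope).** *At every regular instance and in the same limit, every sequence of level-$\alpha$ certificates satisfies*
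$$
\limsup\Pr\{L>\eta-t\sigma_n\}\le\Phi(t-z_\alpha)\qquad\text{for all }t\ge0.
$$

The proofs are in Appendix C. The pilot has size $o(n)$, so counting it among the data does not change the envelope.

The two theorems identify the first-order cost of sharing a target. It is the variance $\|\psi\|^2/n$ of the *aggregate* loss of the releases on the boundary. Fluctuations that average out across those releases cost nothing to first order, and coverage does not depend on assuming that they average out.

## 5 Worked examples

These examples evaluate (5) on numbers reported in [1]. They are not new audits.

**A fully favorable audit.** In the Secondary Mushroom study, all 100 releases pass and $\kappa=0.000323$. The direct bound is $0.9412$. With $\lambda=1/2$, we have $\kappa<\alpha_1$ and $D=0$, so the localized bound is $0.9484$. The named-release bound reported there, $0.9638$, uses a different error split and remains higher.

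**A tight slack.** The first shared-target confirmation uses $n=R=1{,}000$, $\kappa=0.00291$, and $\alpha_{\mathrm Z}=0.045$. The direct certificate always subtracts $0.0647$, which is worth about 65 releases. With $\lambda=0.1$, each failure is charged less than $0.078$. Twelve failures cause no deduction, and 100 failures remove at most seven releases.

**Planning.** Write $\kappa=e^{-nd}$. Direct validation requires $nd>\log\{1/[\alpha_{\mathrm Z}(1-\eta_0)]\}$. Given enough favorable releases, localized validation requires only $nd>\log(1/\alpha_1)$, whatever $\eta_0$ is. At $\eta_0=0.99$, $\alpha_{\mathrm Z}=0.045$, and $\lambda=0.1$, the two thresholds are $7.71$ and $3.21$.

## 6 Limits of the results

The guarantees concern registered losses and an i.i.d. target that is independent of development. We do not treat stratified designs, and neither certificate names valid releases. If $m(Q)$ has an atom at zero, coverage still holds, but the bound in Theorem 3 does not tend to zero and larger slacks may be preferable.

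The anchored certificate has large constants, and we make no claim about its power at practical sample sizes. Its efficiency holds at each regular instance, not uniformly over instances, and it spends $5\epsilon$ of the error budget. The localized certificate is the one intended for routine use.

## 7 Conclusion

A shared target does not force a fixed false-pass allowance. Charging near misses improves the direct certificate and removes a logarithmic loss that every monotone certificate incurs. With paired comparisons between releases, finite-sample certificates come arbitrarily close to the asymptotic power envelope.

## Appendix A Proofs for the localized certificate

**Proof of Theorem 2(a).** Assume $\kappa<\alpha_1$ and condition on the releases. Put
$$
\varphi_r=S_r-(1-S_r)\frac{\hat\kappa_r}{\alpha_1-\hat\kappa_r},
$$
so that $\varphi_r\le1$ and $\sum_r\varphi_r=V-D$.

Fix an invalid release $r$, with risks $\mu_j$ and pass probability $p=\Pr(S_r=1)$. Each $\kappa_j$ is nonincreasing, and some $\mu_j\ge\tau_j$. The Chernoff–Hoeffding inequality [16] therefore gives
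$$
p\le\min_j\kappa_j(\mu_j)\le\kappa .
$$
With probability at least $1-\lambda\alpha_{\mathrm Z}$, we have $\bar X_{rj}-\rho\le\mu_j$ for all $j$. In that case $\hat\kappa_r\ge p$.

Take $w_r=p/(\alpha_1-p)$. Then
$$
(\varphi_r+w_r)_+\le(1+w_r)S_r+w_r\mathbf 1\{\hat\kappa_r<p\}.
$$
Since $(1+w_r)p=\alpha_1w_r$, the right side has mean at most $(\alpha_1+\lambda\alpha_{\mathrm Z})w_r=\alpha_{\mathrm Z}w_r$.

By Lemma 1, $V-D\le K$ with probability at least $1-\alpha_{\mathrm Z}$. As $V-K$ is an integer, this implies $(V-\lfloor D\rfloor)_+\le K$, and so $L^{\mathrm{loc}}\le\mathrm{CP}(K)$. Finally, $\Pr\{\mathrm{CP}(K)>\eta\}\le\alpha_{\mathrm Q}$. ∎

**Proof of Theorem 2(b).** Let $U(f)=1-\mathrm{CP}(R-f)$ and $F(f,p)=\Pr\{\mathrm{Bin}(R,p)\le f\}$. Thus $F(f,U(f))=\alpha_{\mathrm Q}$ for $f<R$. We first show that $U(f)/f$ is nonincreasing on $1\le f\le R$.

Fix $1\le f<R$, and put $p=U(f)$ and $p'=p(f+1)/f$. We need $U(f+1)\le p'$, so we may assume $p'<1$. This excludes $f=R-1$, for which $p=(1-\alpha_{\mathrm Q})^{1/R}\ge1-1/R$.

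For $f\le R-2$, let $y=1-f/(R-1)$. Then $y>1/R$ and $R-1-f<Ry<R-f$. Greenberg and Mohri [17] prove that $\Pr\{\mathrm{Bin}(R,y)\ge Ry\}>1/4$ whenever $y>1/R$. Hence $F(f,f/(R-1))>1/4\ge\alpha_{\mathrm Q}$, which gives $p>f/(R-1)$.

The function
$$
-\partial_tF(f,t)=R\tbinom{R-1}{f}t^f(1-t)^{R-1-f}=\frac{f+1}{t}\Pr\{\mathrm{Bin}(R,t)=f+1\}
$$
is nonincreasing for $t\ge f/(R-1)$. Integrating over $[p,p']$, an interval of length $p'/(f+1)$, gives
$$
F(f,p)-F(f,p')\ge\Pr\{\mathrm{Bin}(R,p')=f+1\}.
$$
Thus $F(f+1,p')\le\alpha_{\mathrm Q}$, and $U(f+1)\le p'$.

Now take $f=R-V$ and $f'=\min\{R,f+\lfloor D\rfloor\}$. Then $f\le f'\le f\alpha_1/(\alpha_1-\kappa)$, and $f'=0$ if $f=0$. Therefore
$$
1-L^{\mathrm{loc}}=U(f')\le U(f)\frac{\alpha_1}{\alpha_1-\kappa},
$$
which is (6).

The inequality $L^{\mathrm{dir}}>\lambda$ means $U(f)<(\alpha_1-\kappa)/\alpha_{\mathrm Z}$. It forces $\kappa<\alpha_1$, and it makes the term subtracted in (6) strictly smaller than $\kappa/\alpha_{\mathrm Z}$. ∎

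**Proof of Theorem 3.** Write $s$ for the common slack. We have $s,\rho\le h$ and $e^{-2ns^2}=\alpha_1/2$. Pinsker's inequality gives $\kappa\le\alpha_1/2$ and $\hat\kappa_r\le\exp\{-2n(\hat m(Q_r)-\rho+s)_+^2\}$. Together these imply
$$
\hat\kappa_r\le\frac{\alpha_1}2e^{-2n(\hat m(Q_r)-h)_+^2},\qquad
\frac{\hat\kappa_r}{\alpha_1-\hat\kappa_r}\le e^{-2n(\hat m(Q_r)-h)_+^2}\le1 .
$$

Fix a release with worst excess $m$. If it is valid, then $(A-\varphi)_+\le2\cdot\mathbf 1\{\hat m>-s\}$. Since $Je^{-2nh^2}\le1$, Hoeffding's inequality gives
$$
\Pr(\hat m>-s)\le\min\{1,Je^{-2n(|m|-h)_+^2}\}\le e^{-2n(|m|-2h)_+^2}.
$$
If it is invalid, put $t=(m-h)_+$. The event $\hat m\le m-t/2$ has probability at most $e^{-nt^2/2}$. Outside it, the charge is at most $e^{-nt^2/2}$. In both cases,
$$
\mathbb E(A-\varphi)_+\le2e^{-n(|m|-2h)_+^2/2}.
$$

Hoeffding's inequality also gives $\mathrm{CP}(v)\ge v/R-\sqrt{\log(1/\alpha_{\mathrm Q})/(2R)}$. Hence
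$$
\eta-L^{\mathrm{loc}}\le\Bigl(\eta-\frac KR\Bigr)+\frac1R\sum_r(A(Q_r)-\varphi_r)+\sqrt{\frac{\log(1/\alpha_{\mathrm Q})}{2R}} .
$$
Take positive parts and use $\mathbb E|\eta-K/R|\le1/(2\sqrt R)$.

For the last claim, let $W\ge0$ be independent of $Q$ with $\Pr(W>t)=e^{-t^2/2}$. The integral in the theorem equals $\Pr\{|m(Q)|\le2h+W/\sqrt n\}$, which is at most $C_0\mathbb E(2h+W/\sqrt n)^\beta$. Since $n^{-1/2}\le2h$, the claim follows. ∎

## Appendix B Proofs of the rate lower bounds

We first check that the named-release certificate of [1] is monotone for binary losses. Its empirical Bernstein bound is then a concave function of $\bar X$ and exceeds $\tau$ at $\bar X=1$. The set on which the bound is below $\tau$ is therefore an initial interval, so the release $p$-value is nondecreasing in $\bar X$. Holm's count is nonincreasing in each $p$-value.

**Proof of Theorem 4(a).** Put $t=\sqrt{\tau(1-\tau)/(8n)}$. Let $T'$ have density $\tau/(\tau-t)$ on $[0,\tau-t]$ and density $(1-\tau)/(1-\tau+t)$ on the rest of $[0,1]$. Under $T'$, a release is valid exactly when $\mu(q)<\tau-t$. The new reliability thus satisfies $\eta'\le\eta-c_0t^\beta$.

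We have $\mathrm{KL}(T\Vert T')=d_{\mathrm B}(\tau-t\Vert\tau)\le t^2/\{\tau(1-\tau)\}=1/(8n)$. By Pinsker's inequality, the two laws of the data are within $1/4$ in total variation. Coverage under $T'$ gives $\Pr(L\le\eta')\ge3/4-\alpha$ under $T$.

Next keep $T$, and reweight the valid and invalid parts of $G$ to obtain reliability $\eta''=\eta-\sqrt{\eta(1-\eta)/(8R)}$. The divergence per release is $d_{\mathrm B}(\eta''\Vert\eta)\le1/(8R)$. The same argument gives $\Pr(L\le\eta'')\ge3/4-\alpha$. Use the smaller of $\eta'$ and $\eta''$. ∎

**Proof of Theorem 4(b).** We construct a less reliable instance whose empirical risks look at least as good. Put
$$
s=\sqrt{\frac{\beta\tau(1-\tau)\log n}{4n}},\qquad s'=\sqrt{\frac{\beta\log n}n},\qquad H=\lceil n^{\beta/4}\rceil,\qquad \eta'=\eta-\frac{c_0}2\Bigl(\frac s2\Bigr)^\beta .
$$

*The given instance.* Conditionally on the records, the values $\hat m(Q_r)$ are i.i.d. with distribution function $\hat F(t)=G(\hat m\le t)$. If $m\ge-s/2$, then $m+s\ge|m|$. Hoeffding's inequality and (2) give
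$$
\mathbb E\,G(m\ge-s/2,\ \hat m\le-s)\le\int e^{-2nm^2}dG=O(n^{-\beta/2})=o(s^\beta).
$$
By (3), $\hat F(-s)\le\eta-c_0(s/2)^\beta+o_P(s^\beta)$.

Similarly, $\mathbb E\,G(m>2s',\ \hat m\le s')\le n^{-2\beta}$, so (2) gives $\hat F(s')\le\eta+O_P(s'^\beta)$. Since $s'^\beta=o(1/H)$ and $\eta<1$, with probability tending to one we have
$$
\hat F(-s)\le\eta',\qquad \hat F(s')\le\eta'+(1-\eta')/H. \tag{10}
$$

*The comparison instance.* Let a record consist of $H$ independent Bernoulli$(\tau)$ coordinates. With probability $\eta'$, a release has loss zero. Otherwise its loss is one coordinate, chosen uniformly. The reliability is exactly $\eta'$.

The moderate deviation principle [18, Theorem 3.7.1] gives
$$
\Pr\{\mathrm{Bin}(n,\tau)\le n(\tau-s)\}=\exp\Bigl\{-\frac{(1+o(1))\,ns^2}{2\tau(1-\tau)}\Bigr\}=n^{-\beta/8+o(1)}.
$$
Also $He^{-2ns'^2}\to0$. So, with probability tending to one, some coordinate has sample mean at most $\tau-s$ and all have sample mean at most $\tau+s'$. The corresponding distribution function then satisfies
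$$
\hat F'(-\tau)\ge\eta',\qquad \hat F'(-s)\ge\eta'+(1-\eta')/H,\qquad \hat F'(s')=1. \tag{11}
$$

*Coupling.* Since $\hat m\ge-\tau$, (10) and (11) imply $\hat F'\ge\hat F$ everywhere. Draw the two target samples independently, and generate the two lists of empirical risks from the same $R$ uniforms by quantile transformation. With probability tending to one, every comparison risk is at most the corresponding given risk. Monotonicity and coverage at the comparison instance give $\Pr(L>\eta')\le\alpha+o(1)$. ∎

## Appendix C Proofs for the anchored certificate

### C.1 Coverage

**Proof of Theorem 5(a).**

*Step 1: pilot norms.* Let $\mathcal E$ be the event that the pilot mean of $xx'$ is within $\zeta^2$ of $T(xx')$ for every pair $x,x'$ among the $J(R+N)$ audited functions $x_j^q$. Hoeffding's inequality gives
$$
\Pr(\mathcal E^c)\le2J^2(R+N)^2e^{-N\zeta^4/2}=\epsilon/N .
$$
On $\mathcal E$, every linear combination $f$ of these functions whose coefficients have $\ell_1$ norm at most $a$ satisfies $|\,\|f\|_N^2-\|f\|^2|\le a^2\zeta^2$. Hence
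$$
\bigl|\,\|f\|_N-\|f\|\,\bigr|\le a\zeta. \tag{12}
$$
In particular, $\|x_j^q-\tilde\Pi_kx_j^q\|\le\tilde b_k(q)$ and $\|\tilde\psi\|\le\|\tilde\psi\|_N+\Lambda\zeta$.

*Step 2: signed counting.* Condition on all releases and on the pilot records, and suppose $\mathcal E$ holds. Fix $i$, write $k=k_i$, and let $u^*=(\mathbb G_na_l)_{l\le k}$. For a release $q$, put $f_j=x_j^q-\tilde\Pi_kx_j^q$ and $b=\tilde b_k(q)$. Then
$$
Y_k(q,u^*)=\sqrt n\,m(q)/b+\xi,\qquad |\xi|\le\max_j|\mathbb G_nf_j|/b .
$$
We have $|f_j-Tf_j|\le2$, $\|f_j\|\le b$, and $b\sqrt n\ge4$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{\pm2\mathbb G_nf_j/b}\le e^4$. Thus $\mathbb Ee^{2|\xi|}\le M$.

Suppose $q$ is invalid. Put $\delta=(\epsilon_i/2M)^{1/2}$ and $v=\exp\{-\sqrt n\,m(q)/b-\Gamma_i\}$, so that $v\le\delta^3$. The score $\varphi=\phi(Y_k(q,u^*)+\Gamma_i)$ is at most $v^2e^{-2\xi}-ve^{-\xi}$. With $w=v\delta$,
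$$
\mathbb E(\varphi+w)_+\le v^2M+v\delta\Pr(e^{-\xi}<\delta)\le2Mv\delta^3=\epsilon_iw .
$$
By Lemma 1, $\sum_r\phi(Y_k(Q_r,u^*)+\Gamma_i)\le K$ except with probability $\epsilon_i$.

*Step 3: the nuisance vector.* Since $\mathbb E|u^*|^2\le k$, we have $|u^*|^2\le k/\epsilon_i$ except with probability $\epsilon_i$. Also
$$
\mathbb G_n\tilde\psi-\langle\tilde v_k,u^*\rangle=\mathbb G_n\int\bigl(x^q_{\tilde j(q)}-\tilde\Pi_kx^q_{\tilde j(q)}\bigr)\,d\tilde\nu
$$
is centered, with standard deviation at most $\int\tilde b_k\,d\tilde\nu\le4^{-i}$. It exceeds $d_i$ with probability at most $\epsilon_i$.

Evaluate each minimum in (7) at $u^*$ and sum the error probabilities over $i$. With probability at least $1-4\epsilon$, the event $\mathcal E$ holds and
$$
\hat\eta\le\eta+W,\qquad W=\frac KR-\eta-(T_n-T)\tilde\psi. \tag{13}
$$

*Step 4: the linear term.* Now condition only on the pilot releases and records. Then $W$ is a sum of independent centered variables, each bounded by $B$ in absolute value. Let $\sigma$ be its standard deviation, and write $z=z_{\alpha-5\epsilon}\ge0$.

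If $\sigma\ge B/\epsilon$, the Berry–Esseen inequality, whose constant is below one, gives $\Pr(W>z\sigma)\le\alpha-5\epsilon+B/\sigma\le\alpha-4\epsilon$. Otherwise, Chebyshev's inequality gives $\Pr(W>B\epsilon^{-3/2})\le\epsilon\le\alpha-4\epsilon$. In either case,
$$
\Pr(W>z\sigma+B\epsilon^{-3/2})\le\alpha-4\epsilon .
$$
On $\mathcal E$ we have $\sigma\le\tilde\sigma(\eta)$. Together with (13), this shows that $\eta$ belongs to the set in (9) with probability at least $1-\alpha$. ∎

### C.2 Linearization at the boundary

From now on, the instance is regular and $n/R\to\gamma\in(0,\infty)$. The letters $C$ and $c$ denote positive constants that do not depend on $n$ or on the mesh $\delta$ below.

Let $\nu_n$ be $\sqrt n$ times the law of $(Q,\sqrt n\,m(Q))$. Regularity gives $\nu_n(\mathcal H\times[-t,t])\le Ct$ for all $t>0$. It also gives $\nu_n(E\times I)\to\nu(E)|I|$ for every $\nu$-continuity set $E$ and bounded interval $I$. Consequently
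$$
\int_{E\times\mathbb R}F(t)\,d\nu_n\longrightarrow\nu(E)\int F(t)\,dt \tag{14}
$$
whenever $F$ is almost everywhere continuous and $|F(t)|\le Ce^{-c|t|}$.

**Boundary cells.** Fix $\delta>0$ and finitely many continuous functions on $\mathcal H$. There is a partition of $\mathcal H$ into $\nu$-continuity sets $E_0,\dots,E_p$ with $\nu(E_0)\le\delta$ and the following properties for $l\ge1$:

- $E_l$ is nonempty and has diameter at most $\delta$.
- The given functions vary by at most $\delta$ on $E_l$.
- On $E_l$, one mean $Tx_{j_l}^q$ exceeds all the others by at least a fixed positive amount.

To obtain it, cover the open set on which $j(q)$ is unique by countably many small balls with $\nu$-null boundaries. Keep finitely many and make them disjoint.

**Lemma 7 (Boundary expansion).** *Let $g_1,\dots,g_J$ and $b$ be bounded continuous functions on $\mathcal H$, with $\inf b>0$. Let $f$ be Lipschitz, with $|f(t)-\mathbf 1\{t<0\}|+|f'(t)|\le Ce^{-|t|}$ almost everywhere. Put $c_f=\int(\mathbf 1\{t<0\}-f(t))\,dt$. Then*
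$$
\sqrt n\left\{\frac1R\sum_rf\left(\frac{\max_j\{\sqrt n\,T_nx_j^{Q_r}-g_j(Q_r)\}}{b(Q_r)}\right)-\frac KR\right\}
=-\mathbb G_n\psi+\int\{g_{j(q)}(q)-c_fb(q)\}\,d\nu+o_P(1).
$$

*Proof.* For a release $q$, write $t=\sqrt n\,m(q)$, and write the maximum in the display as $t+\xi(q)$. Since $|\xi(q)|\le\max_j|\mathbb G_nx_j^q|+C$, each exponential moment of $\xi(q)$ is bounded uniformly in $q$ and $n$. Put
$$
\Delta(q)=f\bigl((t+\xi(q))/b(q)\bigr)-\mathbf 1\{t<0\}.
$$
If exactly one of $t$ and $t+\xi$ is negative, then $|\xi|\ge|t|$. Hence $|\Delta|\le Ce^{-c|t|+c|\xi|}$, and $\mathbb E\Delta(q)^2\le Ce^{-c|t|}$.

Given the records, the variance of $R^{-1}\sum_r\Delta(Q_r)$ therefore has expectation $O(n^{-1/2}R^{-1})=o(n^{-1})$. It suffices to expand $\int\Delta\,d\nu_n$.

Take boundary cells for the functions $g_j$ and $b$, and choose $q_l\in E_l$. Put $\xi_l=\mathbb G_nx_{j_l}^{q_l}-g_{j_l}(q_l)$. Define $\Delta'=0$ on $E_0$, and
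$$
\Delta'=f\bigl((t+\xi_l)/b(q_l)\bigr)-\mathbf 1\{t<0\}\quad\text{on }E_l .
$$

Uniformly over $q\in E_l$, the maximum is attained at $j_l$ with probability $1-o(1)$. On that event, $|\xi(q)-\xi_l|\le|\mathbb G_n(x_{j_l}^q-x_{j_l}^{q_l})|+\delta$, and the right side has root mean square at most $2\delta$. The derivatives of $f((t+\xi)/b)$ in $\xi$ and in $b$ are bounded by $Ce^{-c|t|+c|\xi|}$. Cauchy–Schwarz, applied on this event and on its complement, gives
$$
\mathbb E|\Delta-\Delta'|\le C(\delta+o(1))e^{-c|t|}\quad\text{on }E_l .
$$
On $E_0$ use $\mathbb E|\Delta|\le Ce^{-c|t|}$. By (14), $\limsup\mathbb E\int|\Delta-\Delta'|\,d\nu_n\le C\delta$.

For a fixed number $\xi$, (14) gives
$$
\int_{E_l\times\mathbb R}\bigl[f((t+\xi)/b(q_l))-\mathbf 1\{t<0\}\bigr]d\nu_n\longrightarrow\nu(E_l)\{-\xi-c_fb(q_l)\}.
$$
On bounded sets of $\xi$, the left side is Lipschitz uniformly in $n$, so the convergence is locally uniform. Since $\xi_l=O_P(1)$,
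$$
\int\Delta'\,d\nu_n=\sum_{l\ge1}\nu(E_l)\bigl\{-\mathbb G_nx_{j_l}^{q_l}+g_{j_l}(q_l)-c_fb(q_l)\bigr\}+o_P(1).
$$
We have $\|\sum_l\nu(E_l)x_{j_l}^{q_l}-\psi\|\le C\delta$, so the sum is within $C\delta$ in mean of the claimed expression. Let $\delta\downarrow0$. ∎

### C.3 Efficiency

**Proof of Theorem 5(b).** Realize the pilot releases as an initial segment of one infinite i.i.d. sequence. Define $p^k$ and $\Pi_k$ as in Section 4.4, with $\|\cdot\|$ in place of $\|\cdot\|_N$. Put
$$
b_k(q)=\max_j\|x_j^q-\Pi_kx_j^q\|+\frac1k,\qquad v_k=\int p^k(x_{j(q)}^q)\,d\nu .
$$
These objects depend only on the first $k$ anchors, and $p^k$ and $b_k$ are bounded and continuous. Whenever $k$ is fixed, we condition on the releases that supply these anchors.

*Step 1: pilot consistency.* We have $\zeta\to0$ and $\Pr(\mathcal E)\to1$. By (12), for fixed $k$, the differences $\tilde p^k-p^k$ and $\tilde b_k-b_k$ tend to zero in probability, uniformly over the audited releases.

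Let $\nu^\circ$ be $\tilde\nu$ with $m$ in place of $\tilde m$. With probability tending to one, all pilot means of the pilot releases are within $N^{-1/3}=o(h_N)$ of their true values. On this event, $\tilde\nu$ and $\nu^\circ$ differ only at releases with $\bigl||m|-h_N\bigr|\le N^{-1/3}$. This set has $G$-mass $o(h_N)$, so the total variation distance between the two measures is $o_P(1)$.

On the same event, $\tilde j(q)=j(q)$ unless the two largest true means of $q$ are within $2N^{-1/3}$ of each other. By the portmanteau theorem and the uniqueness of $j(q)$, those releases have $\nu^\circ$-mass $o_P(1)$.

Now let $F$ be bounded and $\nu$-almost everywhere continuous, with values in a separable Hilbert space. The mean of $\int F\,d\nu^\circ$ tends to $\int F\,d\nu$, and its variance is $O(1/(Nh_N))$. The finitely many releases on which we condition contribute $O(1/(Nh_N))$ to the integral. Therefore, in probability,
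$$
\Lambda\to\nu(\mathcal H),\qquad \|\tilde\psi-\psi\|\to0,\qquad \tilde v_k\to v_k,\qquad \int\tilde b_k\,d\tilde\nu\to\int b_k\,d\nu. \tag{15}
$$

*Step 2: each $k_i$ is bounded in probability.* The measure $\nu$ is carried by the support of $G$ in $\mathcal H$, and the pilot sequence is almost surely dense in that support. The entropy of $p^k(x)$ is at most $\log k$, so the Gibbs variational formula gives
$$
\|x-\Pi_kx\|\le\sum_lp_l^k(x)\|x-a_l\|\le\min_{l\le k}\|x-a_l\|+\frac{\log k}k .
$$
By dominated convergence, $\int b_k\,d\nu\to0$ almost surely as $k\to\infty$. With (15), this shows that for each fixed $i$, the index $k_i$ exists with probability tending to one and is $O_P(1)$.

*Step 3: a lower bound on $\hat\eta$.* Fix $i$, $k$, and $u$. Apply Lemma 7 with
$$
f=\phi(\cdot+\Gamma_i),\qquad g_j(q)=\langle p^k(x_j^q),u\rangle,\qquad b=b_k .
$$
Here $c_f=c_\phi+\Gamma_i$ and $\int g_{j(q)}\,d\nu=\langle v_k,u\rangle$.

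Let $u$ range over the ball $|u|^2\le k/\epsilon_i$. Changing the values of $g_j$ and $b$ by at most a small $\delta$ changes the average in Lemma 7 by at most
$$
\frac{C\delta}R\sum_re^{-c\sqrt n|\hat m(Q_r)|}=\delta\,O_P(n^{-1/2}).
$$
The last estimate follows by taking expectations and using (14). A finite net thus makes the expansion uniform over the ball. The same estimate allows us to replace $p^k$ and $b_k$ by $\tilde p^k$ and $\tilde b_k$.

By (15), the terms linear in $u$ cancel. With $k$ in place of $k_i$, the expression in braces in (7) equals
$$
\frac KR-\frac1{\sqrt n}\Bigl\{\mathbb G_n\psi+(c_\phi+\Gamma_i)\int b_k\,d\nu+d_i+o_P(1)\Bigr\},
$$
uniformly over the ball. On $\{k_i=k\}$ we have $\int b_k\,d\nu\le4^{-i}+o_P(1)$. Step 2 now gives, for every fixed $i$,
$$
\sqrt n\,(\hat\eta-K/R)+\mathbb G_n\psi\ge-(|c_\phi|+\Gamma_i)4^{-i}-d_i-o_P(1).
$$
The deterministic term on the right tends to zero as $i\to\infty$.

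*Step 4: an upper bound on $\hat\eta$.* Bound the indicator in (8) by the ramp that equals one on $(-\infty,0]$, vanishes on $[\delta,\infty)$, and is linear between. Lemma 7, with $g_j=0$ and $b=1$, gives
$$
\sqrt n\,(\hat\eta-K/R)+\mathbb G_n\psi\le\delta\,\nu(\mathcal H)/2+o_P(1).
$$
Since $\delta$ is arbitrary, Steps 3 and 4 yield $\hat\eta=K/R-(T_n-T)\psi+o_P(n^{-1/2})$.

*Step 5: inversion.* By (12) and (15), $B=O_P(1/n)$ and $\|\tilde\psi\|_N+\Lambda\zeta\to\|\psi\|$ in probability. So $\sup_\ell\tilde\sigma(\ell)\to0$ and $L^{\mathrm{anc}}\to\eta\in(0,1)$ in probability. Whenever $L^{\mathrm{anc}}>0$, equality holds in (9) at $\ell=L^{\mathrm{anc}}$. As $\tilde\sigma(L^{\mathrm{anc}})/\sigma_n\to1$ in probability, the stated expansion follows.

Finally, $K$ and $T_n\psi$ are independent. The central limit theorem gives the limiting power. ∎

### C.4 The power envelope

**Proof of Theorem 6.** Fix $t'>t$ and put $\theta=t'/\sigma_n$. Then $\theta/\sqrt n$ has a finite positive limit. For large $n$, define an instance with the same losses by
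$$
\frac{dT'}{dT}=1+\frac{\theta\psi}n,\qquad \frac{dG'}{dG}=1-\frac{\theta(A-\eta)}R .
$$
Its validity indicator is
$$
A'(q)=\mathbf 1\Bigl\{\max_j\bigl(Tx_j^q+\tfrac\theta nT(x_j^q\psi)\bigr)<0\Bigr\}.
$$
This differs from $A(q)$ only where $|m(q)|\le C/\sqrt n$.

Take boundary cells for the functions $q\mapsto T(x_j^q\psi)$. On $E_l$, for large $n$, the maximum is attained at $j_l$. The threshold for $\sqrt n\,m(q)$ thus moves from zero to within $C\delta$ of $-\theta n^{-1/2}T(x_{j_l}^{q_l}\psi)$, for any chosen $q_l\in E_l$. By (14), the set $E_0$ contributes at most $(C\delta+o(1))n^{-1/2}$ to $\int|A'-A|\,dG$. Applying (14) on the other cells and letting $\delta\downarrow0$ gives
$$
\int(A'-A)\,dG=-\frac\theta n\int T(x_{j(q)}^q\psi)\,d\nu+o(n^{-1/2})=-\frac{\theta\|\psi\|^2}n+o(n^{-1/2}).
$$
Replacing $G$ by $G'$ changes this integral by $O(1/n)$. Also $\int A\,dG'=\eta-\theta\eta(1-\eta)/R$. The new reliability is therefore
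$$
\eta'=\eta-\theta\sigma_n^2+o(\sigma_n)=\eta-t'\sigma_n+o(\sigma_n).
$$
For large $n$, coverage at the new instance gives $\Pr'\{L>\eta-t\sigma_n\}\le\alpha$.

The likelihood ratio of the releases and records is a product of independent factors $1+y$. Under the original instance, the terms $y$ are centered, are uniformly $O(n^{-1/2})$, and have total variance $\theta^2\sigma_n^2=t'^2$. The log-likelihood ratio thus converges in law to $\mathcal N(-t'^2/2,t'^2)$. Le Cam's third lemma and the Neyman–Pearson lemma [19] give
$$
\limsup\Pr\{L>\eta-t\sigma_n\}\le\Phi(t'-z_\alpha).
$$
Let $t'\downarrow t$. ∎
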